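# Successive Rank-One Approximations without a Noise Threshold: A Sharp Count of the Inaccurate Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive rank-one approximation (SROA) decomposes a symmetric tensor by repeatedly subtracting a rank-one approximation. Suppose the input is within operator norm $\varepsilon$ of an orthogonally decomposable tensor of order $p\ge3$ with $n$ components and smallest weight $\lambda_{\min}$. Mu, Hsu and Goldfarb proved that SROA estimates every component with error $O(\varepsilon)$, provided that $\varepsilon\lesssim\lambda_{\min}n^{-1/(p-1)}$. We prove an inequality that contains their theorem and places no restriction on $\varepsilon$. It shows that the root mean square error over the components is always $O(\varepsilon)$, whatever the dimension and the weights. It also shows that, for every $t\ge2\varepsilon$, at most $O(n\varepsilon^p/(t\lambda_{\min}^{p-1}))$ components have error larger than $t$. Examples show that this count has the right order for all $t$ between $2\varepsilon$ and a small multiple of $\lambda_{\min}$. The factor $2$ may be replaced by any number larger than $1$. The upper bounds remain valid if each step finds only a local maximizer whose value is a constant fraction of the optimum.

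## 1. Introduction

A symmetric matrix can be diagonalized one eigenpair at a time: find its best rank-one approximation, subtract it, and continue with the remainder. The same procedure makes sense for a symmetric tensor of order $p\ge3$, where it is called *successive rank-one approximation* (SROA). For a general tensor it behaves poorly. A single step is NP-hard [6], and the subtraction may even increase the rank [11]. Zhang and Golub [12] showed, however, that SROA is exact on *symmetric and orthogonally decomposable* (SOD) tensors, which have the form $\mathcal T=\sum_i\lambda_iv_i^{\otimes p}$ with orthonormal $v_i$.

**Nearly SOD tensors.** In independent component analysis and in moment methods for latent variable models [1], one observes only $\widehat{\mathcal T}=\mathcal T+\mathcal E$, with $\|\mathcal E\|\le\varepsilon$ in operator norm. Each subtraction then leaves an error that affects all later steps.

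For $p=3$, Anandkumar, Ge, Hsu, Kakade and Telgarsky [1] controlled these errors for a randomized power method when $\varepsilon\lesssim\lambda_{\min}/n$. Mu, Hsu and Goldfarb [8] treated SROA with exact rank-one approximations for every $p\ge3$. They obtained errors $2\varepsilon$ for the weights and $20\varepsilon/|\lambda_i|$ for the vectors, under the hypothesis

$$\varepsilon\le c_0\,\lambda_{\min}\,n^{-1/(p-1)}.\tag{1.1}$$

Their theorem is our starting point. In [9, Open Question 1] they asked whether the dependence on $n$ can be removed.

Dimension-free bounds are known for other estimators. The constrained deflation of [9] tolerates $\varepsilon\le\lambda_{\min}/(50\kappa^2)$, where $\kappa=\lambda_{\max}/\lambda_{\min}$. The perturbation bounds of Auddy and Yuan [2] apply to any orthogonally decomposable tensor within $O(\varepsilon)$ of $\widehat{\mathcal T}$, but SROA need not produce such a tensor.

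For deflation by subtraction, Auddy and Yuan [3] analyze warm-started power iterations. They use structural assumptions on $\mathcal E$ and a signal condition that grows with the fourth root of the rank. Seddik, Goulart and Guillaud [10] study deflation for large spiked tensors with random noise. None of these results describes the output of SROA under an arbitrary perturbation whose size is a fixed fraction of $\lambda_{\min}$.

**Analysis without a threshold.** Instead of asking when *every* component is accurate, we bound the whole distribution of the errors. Let $e_j$ be the larger of the weight error and $|\lambda_i|$ times the vector error, for the $j$-th output and the component $i$ matched to it. For any fixed $\gamma>0$ and every $\varepsilon>0$, Theorem 3.1 gives

$$\sum_{j:\ e_j>(1+\gamma)\varepsilon}e_j\,(e_j+\lambda_{\min})\ \le\ C\,\varepsilon^2\sum_i\min\Big\{1,\frac{\varepsilon}{|\lambda_i|}\Big\}^{p-2}.$$

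Thus at most $Cn(\varepsilon/\lambda_{\min})^{p-1}$ outputs have error above $(1+\gamma)\varepsilon$. The theorem of [8] is the case in which this number is less than one. When $\varepsilon/\lambda_{\min}$ is a small constant, all but a small fraction of the components are still estimated with error $(1+\gamma)\varepsilon$, in every dimension. Theorem 3.6 gives a matching lower bound on the number of errors of each size.

The proof in [8] is an induction in which all earlier steps are accurate. Beyond (1.1), some steps may return vectors unrelated to any $v_i$, and we must show that these failures do not multiply. We do so with a potential function built from the Frobenius norms of slices.

**Notation.** We regard a tensor $\mathcal A\in\bigotimes^p\mathbb R^n$ as a multilinear form and write

$$\mathcal Ax^{\otimes p}=\mathcal A(x,\dots,x),\qquad \mathcal Ax^{\otimes p-1}=\mathcal A(x,\dots,x,I)\in\mathbb R^n.$$

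The Frobenius norm is $\|\mathcal A\|_F$. The operator norm $\|\mathcal A\|\le\|\mathcal A\|_F$ is the maximum of $\mathcal A(y_1,\dots,y_p)$ over unit vectors. For symmetric $\mathcal A$ it equals $\max_{\|y\|=1}|\mathcal Ay^{\otimes p}|$, by Banach's theorem [4].

The *slice* of $\mathcal A$ along $v$ is the tensor $\mathcal A[v]=\mathcal A(v,I,\dots,I)$ of order $p-1$. For an orthonormal basis, $\sum_l\|\mathcal A[v_l]\|_F^2=\|\mathcal A\|_F^2$. If $\mathcal A$ is symmetric, then $|\mathcal A(y_1,\dots,y_p)|\le\|\mathcal A[v]\|$ whenever one argument is $v$ and the others are unit vectors.

**A motivating example.** The following informal picture is made rigorous in Appendix B. Let the weights be of order one. A perturbation of norm $\varepsilon$ can tilt $m$ different estimates by an angle of order $\varepsilon$ toward one common direction $u$. After they are subtracted, the residual contains a term of order $m\varepsilon^p\,u^{\otimes p}$, which disturbs the components correlated with $u$. So about $t/\varepsilon^p$ accurate steps can cause one error of size $t$. Our main theorem says that no perturbation causes errors at a higher rate.

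**Algorithm 1 (SROA).** The input is a symmetric tensor $\widehat{\mathcal T}$ and a number of steps $r$.

1. Set $\widehat{\mathcal T}_0=\widehat{\mathcal T}$.
2. For $j=1,\dots,r$, choose a $\rho$-admissible pair $(\hat\lambda_j,\hat v_j)$ for $\widehat{\mathcal T}_{j-1}$ and set $\widehat{\mathcal T}_j=\widehat{\mathcal T}_{j-1}-\hat\lambda_j\hat v_j^{\otimes p}$.
3. Return the $r$ pairs.

Here $\rho\in(0,1]$ is fixed, and a pair $(\mu,x)$ with $\|x\|=1$ is *$\rho$-admissible* for a symmetric tensor $\mathcal R$ if

- **(A1)** $\mathcal Rx^{\otimes p-1}=\mu x$;
- **(A2)** $(p-1)\,\mu\,\mathcal R(x,\dots,x,z,z)\le\mu^2\|z\|^2$ for all $z\perp x$;
- **(A3)** $|\mu|\ge\rho\|\mathcal R\|$.

Conditions (A1) and (A2) are the first- and second-order necessary conditions for a local maximum of $|\mathcal Ry^{\otimes p}|$ on the unit sphere. The $1$-admissible pairs are exactly the best rank-one approximations, so $\rho=1$ gives the algorithm of [8]. The *flip* $(\mu,x)\mapsto((-1)^p\mu,-x)$ preserves both admissibility and the tensor $\mu x^{\otimes p}$.

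**Setting.** The order $p\ge3$ may be odd or even. We assume that

$$\widehat{\mathcal T}=\sum_{i=1}^r\lambda_iv_i^{\otimes p}+\mathcal E,\qquad\|\mathcal E\|\le\varepsilon,\tag{1.2}$$

where $v_1,\dots,v_n$ is an orthonormal basis of $\mathbb R^n$, $r\le n$, the $\lambda_i$ are nonzero reals, $\mathcal E$ is symmetric, and $\varepsilon>0$. Put $\lambda_{\min}=\min_i|\lambda_i|$. Given a permutation $\pi$ of $[r]=\{1,\dots,r\}$, the error of the $j$-th output is

$$e_j=\min_{s=\pm1}\ \max\Big\{\,|s^p\hat\lambda_j-\lambda_{\pi(j)}|,\ \ |\lambda_{\pi(j)}|\,\|s\hat v_j-v_{\pi(j)}\|\,\Big\}.\tag{1.3}$$

We also fix $\gamma\in(0,1]$. Constants denoted by $C$, or hidden in $O(\cdot)$, depend only on $p,\rho,\gamma$ and may change from line to line.

**Organization.** Section 2 studies one step of the algorithm, under a hypothesis on a single slice. Section 3 states and proves the main theorem and discusses its sharpness. The potential estimates and the lower bound construction are in the appendices.

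## 2. Rank-One Approximation

### 2.1. Review of the Known Perturbation Bounds

We recall the earlier result for comparison. It is not used in our proofs.

**Theorem 2.1** ([8, Theorems 2.2 and 3.1]). *In (1.2), let $p$ be odd, $r=n$ and all $\lambda_i>0$, and run Algorithm 1 with $\rho=1$ and $\hat\lambda_j\ge0$. Then, for some $i$,*

$$|\hat\lambda_1-\lambda_i|\le\varepsilon,\qquad\|\hat v_1-v_i\|\le10\big(\varepsilon/\lambda_i+(\varepsilon/\lambda_i)^2\big).$$

*If (1.1) holds with a suitable $c_0=c_0(p)>0$, there is a permutation $\pi$ such that $|\hat\lambda_j-\lambda_{\pi(j)}|\le2\varepsilon$ and $\|\hat v_j-v_{\pi(j)}\|\le20\varepsilon/\lambda_{\pi(j)}$ for all $j$.*

The one-step bound is informative only when the whole perturbation is small. The residuals that we meet can be far from every SOD tensor, so we need a local statement.

### 2.2. Rank-One Approximation with One Small Slice

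The next theorem assumes only that the slice of the perturbation along $v$ is small. Then either the term $\lambda v^{\otimes p}$ has little influence on the step, or the step estimates it accurately.

**Theorem 2.2.** *There is $\eta_0=\eta_0(p,\rho,\gamma)\in(0,1/8]$ with the following property. Let $\mathcal R=\lambda v^{\otimes p}+\mathcal H$, where $\lambda\ne0$, $\|v\|=1$, $\mathcal H$ is symmetric, and $\|\mathcal H[v]\|\le\eta|\lambda|$ for some $0<\eta\le\eta_0$. Let $(\mu,x)$ be $\rho$-admissible for $\mathcal R$. Then*

$$|\mu|\ge\rho(1-\eta)|\lambda|\ge\rho|\lambda|/2,\tag{2.1}$$

*and at least one of the following holds.*

*(i) $|\lambda|\,|\langle x,v\rangle|^{p-2}\le|\mu|/4$.*

*(ii) After a flip if necessary,*

$$\max\{|\mu-\lambda|,\ |\lambda|\,\|x-v\|\}\le(1+\gamma/2)\,\|\mathcal Hv^{\otimes p-1}\|\le2\eta|\lambda|,\tag{2.2}$$

$$\|\mu x-\mathcal Rv^{\otimes p-1}\|\le|\lambda|\,\|x-v\|.\tag{2.3}$$

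*Proof.* Since $|\mathcal Rv^{\otimes p}|\ge(1-\eta)|\lambda|$, condition (A3) gives (2.1). Flip the pair so that $a=\langle x,v\rangle\ge0$, and put

$$M=\mu^{-1}\mathcal R(x,\dots,x,I,I),\qquad s=\lambda a^{p-2}/\mu,\qquad\xi=2\eta/\rho.$$

By (A1) and (A2), the symmetric matrix $M$ satisfies $Mx=x$ and $z^\top Mz\le\|z\|^2/2$ for $z\perp x$. Also $Mv-sv=\mu^{-1}\mathcal H(x,\dots,x,v,I)$ has norm at most $\xi$. Taking its inner products with $x$ and with $v$ gives

$$a|1-s|\le\xi,\qquad s-\xi\le v^\top Mv\le a^2+\tfrac12(1-a^2).$$

The second inequality says that $(1-a^2)/2\le1-s+\xi$. Multiplying by $a$, we get $a(1-a^2)\le4\xi$.

Suppose that (i) fails. Then $|s|>1/4$, so $a\ge a^{p-2}>\rho/8$ by (2.1). It follows that $1-a^2=O(\eta)$ and $s=1+O(\eta)$. With $d=\|x-v\|$ and $\eta_0$ small, we obtain

$$d^2=2(1-a)=O(\eta),\qquad\frac\mu\lambda=\frac{a^{p-2}}s=1+O(\eta),\qquad\|\mathcal H\|\le\frac{|\mu|}\rho+|\lambda|=O(|\lambda|).$$

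Expand $\mathcal Hx^{\otimes p-1}-\mathcal Hv^{\otimes p-1}$ by writing $x=v+(x-v)$. A term containing both $v$ and $x-v$ has norm at most $\eta|\lambda|d$. The remaining term has norm at most $\|\mathcal H\|d^{p-1}=O(|\lambda|d^2)$, because $p\ge3$. Condition (A1) reads $\mu x=\lambda a^{p-1}v+\mathcal Hx^{\otimes p-1}$, and $1-a^{p-1}\le(p-1)d^2/2$. Therefore

$$\|\mu x-\lambda v-\mathcal Hv^{\otimes p-1}\|\le C\sqrt\eta\,|\lambda|\,d.\tag{2.4}$$

For small $\eta_0$ this proves (2.3).

Let $e$ be the left side of (2.2). Then

$$\|\mu x-\lambda v\|^2=(\mu-\lambda)^2+\mu\lambda d^2\ge(1-C\eta)e^2.$$

Together with (2.4), this gives $(1-C\sqrt\eta)\,e\le\|\mathcal Hv^{\otimes p-1}\|$. The first inequality of (2.2) follows for small $\eta_0$. The second holds because $\|\mathcal Hv^{\otimes p-1}\|\le\|\mathcal H[v]\|$. ∎

## 3. Full Decomposition Analysis

Define

$$\Sigma=\varepsilon^2\sum_{i=1}^r\min\Big\{1,\frac{\varepsilon}{|\lambda_i|}\Big\}^{p-2}.$$

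Our main result assumes no relation between $\varepsilon$, $n$, $r$ and the weights.

**Theorem 3.1.** *Let $p\ge3$ and $\rho,\gamma\in(0,1]$. There is a constant $C=C(p,\rho,\gamma)$ such that, for every tensor of the form (1.2) and every run of Algorithm 1, some permutation $\pi$ of $[r]$ satisfies*

$$\sum_{j:\ e_j>(1+\gamma)\varepsilon}e_j\,(e_j+\lambda_{\min})\ \le\ C\,\Sigma.\tag{3.1}$$

**Corollary 3.2.** *For the same permutation, the following hold.*

*(a) For every $t\ge(1+\gamma)\varepsilon$,*

$$\#\{j:e_j>t\}\le\frac{C\,r\,\varepsilon^p}{t\,\lambda_{\min}^{p-1}}.$$

*(b) The mean square error satisfies*

$$\frac1r\sum_{j=1}^re_j^2\le\Big((1+\gamma)^2+C\min\{1,\varepsilon/\lambda_{\min}\}^{p-2}\Big)\varepsilon^2.$$

*(c) If $\varepsilon\le\lambda_{\min}(Cr)^{-1/(p-1)}$, then $e_j\le(1+\gamma)\varepsilon$ for all $j$.*

*Proof.* We have $\Sigma\le r\varepsilon^2\min\{1,\varepsilon/\lambda_{\min}\}^{p-2}$. Each index counted in (a) contributes at least $t\lambda_{\min}$ to (3.1). For (b), split the sum according to whether $e_j>(1+\gamma)\varepsilon$. For (c), the bound in (a) is less than one at $t=(1+\gamma)\varepsilon$. ∎

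Part (c) recovers the full decomposition bound of Theorem 2.1, with $1+\gamma$ in place of both $2$ and $20$. Parts (a) and (b) apply at all noise levels.

### 3.1. Deflation Analysis

We shall write each residual as a sum of three tensors: the components that are still intact, a tensor $\mathcal G$ of operator norm $O(\varepsilon)$, and a tensor $\mathcal N$ that may be large.

The first lemma explains why failures do not spread. Subtracting the rank-one term from $\mathcal N$ *decreases* the norms of its slices, apart from a contribution of $\mathcal G$. The calculation is the Pythagorean identity familiar from matching pursuit [7], applied to each slice separately.

**Lemma 3.3.** *Let $\mathcal R=\sum_{l\in U}\lambda_lv_l^{\otimes p}+\mathcal G+\mathcal N$, with $\mathcal G,\mathcal N$ symmetric, and let $(\mu,x)$ satisfy (A1) with $\|x\|=1$. Put $x_l=\langle x,v_l\rangle$ and $g_l=\langle\mathcal Gx^{\otimes p-1},v_l\rangle$. If $l\in[n]\setminus U$, or if $l\in U$ and $|\lambda_l||x_l|^{p-2}\le|\mu|/4$, then*

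$$\|(\mathcal N-\mu x^{\otimes p})[v_l]\|_F^2\le\|\mathcal N[v_l]\|_F^2-\tfrac14\mu^2x_l^2+4g_l^2.$$

*Proof.* The new slice is $\mathcal N[v_l]-\mu x_lx^{\otimes p-1}$. By (A1),

$$\langle\mathcal N[v_l],x^{\otimes p-1}\rangle=\mu x_l-g_l-\mathbf 1\{l\in U\}\lambda_lx_l^{p-1}.$$

So the squared norm changes by $-\mu^2x_l^2+2\mu x_lg_l+2\cdot\mathbf 1\{l\in U\}\mu\lambda_lx_l^p$. The second term is at most $\mu^2x_l^2/4+4g_l^2$, and the third is at most $\mu^2x_l^2/2$. ∎

Using Lemma 3.3 at every step would cost $\varepsilon^2$ per step. To reach $\varepsilon^p$, we move most of the error of an accurate step into $\mathcal G$. That this part of the error does not accumulate is the idea behind the deflation lemmas of [1] and [8]. We use it in the following form.

**Lemma 3.4.** *Let $v$ and $x=av+w$ be unit vectors, with $a\ge0$ and $w\perp v$. Let $|\mu|\le2|\lambda|$, and put $e=\max\{|\mu-\lambda|,|\lambda|\|x-v\|\}$. Define symmetric tensors $\mathcal Z$ and $\mathcal F$ by*

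$$\mathcal Z=\mu w^{\otimes p}+\mu a\sum_{k=1}^pw^{\otimes k-1}\otimes v\otimes w^{\otimes p-k},\qquad\lambda v^{\otimes p}-\mu x^{\otimes p}=\mathcal F-\mathcal Z.$$

*Then $|\mathcal Fy^{\otimes p}|\le2^{p+1}e\,\langle v,y\rangle^2$ for unit $y$, and $\mathcal Fy^{\otimes p-1}=0$ for $y\perp v$.*

*Proof.* By the binomial theorem,

$$\mathcal Fy^{\otimes p}=(\lambda-\mu a^p)\langle v,y\rangle^p-\mu\sum_{k=2}^{p-1}\binom pka^k\langle v,y\rangle^k\langle w,y\rangle^{p-k}.$$

Both $1-a$ and $\|w\|$ are at most $\|x-v\|$. Hence $|\lambda-\mu a^p|\le(p+1)e$ and $|\mu|\|w\|\le2e$. The binomial coefficients sum to $2^p-p-2$, which gives the first claim. The polynomial is divisible by $\langle v,y\rangle^2$, so its gradient $p\,\mathcal Fy^{\otimes p-1}$ vanishes on $v^\perp$. ∎

**Decomposition of the residual.** Fix the constants

$$B=1+14\cdot2^{p+1},\quad\eta=\min\Big\{\eta_0,\frac1{2pB}\Big\},\quad\theta=\frac\eta2,\quad K=\frac5{\theta^2},\quad L=\frac{16B\sqrt K}\rho.$$

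Let $U_0=\{i\in[r]:|\lambda_i|\ge L\varepsilon\}$. Then $B\varepsilon\le\theta|\lambda_i|$ for $i\in U_0$.

Along a given run we maintain a set $U\subseteq U_0$ and symmetric tensors $\mathcal G,\mathcal N$. They are used only in the analysis. With $\nu_l=\|\mathcal N[v_l]\|_F$, they have the following properties between steps.

- **(I1)** The current residual equals $\sum_{l\in U}\lambda_lv_l^{\otimes p}+\mathcal G+\mathcal N$.
- **(I2)** $\|\mathcal G\|\le B\varepsilon$, and $\mathcal Gv_l^{\otimes p-1}=\mathcal Ev_l^{\otimes p-1}$ for $l\in U$.
- **(I3)** $\nu_l\le\theta|\lambda_l|$ for $l\in U$.

They hold initially for $U=U_0$, $\mathcal G=\mathcal E$ and $\mathcal N=\sum_{i\in[r]\setminus U_0}\lambda_iv_i^{\otimes p}$.

Consider step $j$, and write $(\mu,x)=(\hat\lambda_j,\hat v_j)$. For $l\in U$, the tensor $\mathcal H=\widehat{\mathcal T}_{j-1}-\lambda_lv_l^{\otimes p}$ satisfies

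$$\|\mathcal H[v_l]\|\le B\varepsilon+\nu_l\le\eta|\lambda_l|,\qquad\mathcal Hv_l^{\otimes p-1}=\mathcal Ev_l^{\otimes p-1}+\mathcal Nv_l^{\otimes p-1}.$$

So Theorem 2.2 applies to every $l\in U$. In particular,

$$|\hat\lambda_j|\ge\rho|\lambda_l|/2\quad\text{for every $l$ that is in $U$ at the start of step $j$.}\tag{3.2}$$

Call the step a *miss* if alternative (i) holds for all $l\in U$. This includes the case $U=\emptyset$.

Otherwise alternative (ii) holds for some $i\in U$. We then call the step a *hit*, set $\pi(j)=i$, and flip the pair as in (ii). Since $\|x-v_i\|\le2\eta$, alternative (ii) fails for every other $l\in U$, so (i) holds for those $l$. The minimum in (1.3) is attained at $s=1$, and (2.2) gives

$$|\hat\lambda_j|\le2|\lambda_i|,\qquad e_j\le(1+\gamma/2)(\varepsilon+\beta_j),\qquad\text{where }\beta_j:=\|\mathcal Nv_i^{\otimes p-1}\|\le\nu_i.\tag{3.3}$$

Comparing (I1) and (I2) with the definition of $\widehat{\mathcal T}_{j-1}$, we also have

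$$\beta_j=\Big\|\sum_{k<j}\hat\lambda_k\langle\hat v_k,v_i\rangle^{p-1}\hat v_k\Big\|.\tag{3.4}$$

A hit is *light* if $\nu_i\le8\varepsilon$, and *heavy* otherwise. By (3.3), a light hit has $e_j\le14\varepsilon$.

We update the decomposition as follows.

- After a miss, replace $\mathcal N$ by $\mathcal N-\mu x^{\otimes p}$.
- After a heavy hit, remove $i$ from $U$ and replace $\mathcal N$ by $\mathcal N+\lambda_iv_i^{\otimes p}-\mu x^{\otimes p}$.
- After a light hit, remove $i$ from $U$ and write $\lambda_iv_i^{\otimes p}-\mu x^{\otimes p}=\mathcal F-\mathcal Z$ as in Lemma 3.4. Replace $\mathcal G$ by $\mathcal G+\mathcal F$ and $\mathcal N$ by $\mathcal N-\mathcal Z$.

Finally, we *discard* each $l\in U$ for which now $\nu_l>\theta|\lambda_l|$. That is, we remove $l$ from $U$ and add $\lambda_lv_l^{\otimes p}$ to $\mathcal N$. This changes no slice $\mathcal N[v_{l'}]$ with $l'\ne l$.

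Properties (I1) and (I3) hold by construction. For (I2), note that $\mathcal G-\mathcal E$ is a sum of tensors $\mathcal F$ belonging to distinct indices outside $U$. Lemma 3.4 gives the second part of (I2). It also gives, for unit $y$,

$$|\mathcal Gy^{\otimes p}|\le\varepsilon+2^{p+1}\cdot14\varepsilon\sum_i\langle v_i,y\rangle^2\le B\varepsilon.$$

No index is hit twice. After step $r$, we extend $\pi$ to a permutation of $[r]$ by matching the misses arbitrarily with the indices that were never hit.

The next lemma bounds the total size of all steps other than light hits. It is proved in Appendix A.

**Lemma 3.5.** *Let $\mathcal N_{\rm end}$ be the final value of $\mathcal N$. Then*

$$\|\mathcal N_{\rm end}\|_F^2+\sum_{j\ \rm heavy}e_j^2+\sum_{j\ \rm miss}\big(\hat\lambda_j^2+\lambda_{\pi(j)}^2\big)\le C\,\Sigma.$$

### 3.2. Proof of Main Theorem

*Proof of Theorem 3.1.* Let $J=\{j:e_j>(1+\gamma)\varepsilon\}$. For a miss, $e_j\le|\hat\lambda_j|+2|\lambda_{\pi(j)}|$ and $\lambda_{\min}\le|\lambda_{\pi(j)}|$. By Lemma 3.5, the misses therefore contribute at most $C\Sigma$ to (3.1).

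If $U_0$ is empty there are no hits, and we are done. Otherwise let $\lambda_*=\min_{l\in U_0}|\lambda_l|\ge\max\{\lambda_{\min},L\varepsilon\}$. It suffices to prove that

$$\sum_{j\in J,\ j\ \rm hit}e_j\le C\,\Sigma/\lambda_*.\tag{3.5}$$

Indeed, (3.5) controls the terms $e_j\lambda_{\min}$. It also controls the terms $e_j^2$ for light hits, since these have $e_j\le14\varepsilon\le\lambda_*$. The terms $e_j^2$ for heavy hits are covered by Lemma 3.5.

Write $x_{ki}=\langle\hat v_k,v_i\rangle$. For a hit $k$, write $\hat v_k=a_kv_{\pi(k)}+w_k$ with $w_k\perp v_{\pi(k)}$, and put $\delta_k=\|w_k\|$. Then

$$\sum_{i\in[n]\setminus\{\pi(k)\}}x_{ki}^2=\delta_k^2,\qquad\delta_k\le e_k/|\lambda_{\pi(k)}|,\qquad|\hat\lambda_k|\delta_k\le2e_k.\tag{3.6}$$

For a hit $j$ with $i=\pi(j)$, define

$$A_j=\sum_{k<j,\ k\ \rm light}|\hat\lambda_k|\,\delta_k\,|x_{ki}|^{p-1},\qquad D_j=\sum_{k<j,\ k\ \rm heavy\ or\ miss}|\hat\lambda_k|\,x_{ki}^2.$$

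We first bound $e_j$ by these two quantities. In (3.4), the heavy hits and the misses contribute at most $D_j$, because $p-1\ge2$. For the light hits, the orthonormality of the $v_{\pi(k)}$ gives

$$\Big\|\sum_{k<j,\ k\ \rm light}\hat\lambda_kx_{ki}^{p-1}(a_kv_{\pi(k)}+w_k)\Big\|\le\Big(\sum_{k<j,\ k\ \rm light}\hat\lambda_k^2|x_{ki}|^{2p-2}\Big)^{1/2}+A_j.$$

For these $k$ we have $|x_{ki}|^{p-1}\le\delta_k^2$ and $|\hat\lambda_k|\delta_k\le28\varepsilon$. The sum under the square root is thus at most $28\varepsilon A_j$, and

$$\beta_j\le\sqrt{28\varepsilon A_j}+A_j+D_j.$$

If $j\in J$, then $\varepsilon<e_j/(1+\gamma)$, and (3.3) gives $e_j\le6\beta_j/\gamma$. Hence

$$e_j\le\frac6\gamma\Big(\sqrt{28e_jA_j}+A_j+D_j\Big)\le\frac{e_j}2+C(A_j+D_j).$$

So $e_j\le C(A_j+D_j)$ for every hit $j\in J$.

It remains to sum over the hits $j$, whose indices $\pi(j)$ are distinct. By (3.6), $\sum_{i\ne\pi(k)}|x_{ki}|^{p-1}\le\delta_k^{p-1}$. Therefore

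$$\sum_jA_j\le\sum_{k\ \rm light}|\hat\lambda_k|\delta_k^p\le\sum_{i\in U_0}2|\lambda_i|\Big(\frac{14\varepsilon}{|\lambda_i|}\Big)^p\le\frac{C\Sigma}{\lambda_*}.$$

If step $k$ precedes a hit $j$, then $\pi(j)\in U$ at step $k$, so $|\hat\lambda_k|\ge\rho\lambda_*/2$ by (3.2). Using (3.6) and Lemma 3.5, we get

$$\sum_jD_j\le\frac2{\rho\lambda_*}\Big(\sum_{k\ \rm heavy}\hat\lambda_k^2\delta_k^2+\sum_{k\ \rm miss}\hat\lambda_k^2\Big)\le\frac2{\rho\lambda_*}\Big(4\sum_{k\ \rm heavy}e_k^2+\sum_{k\ \rm miss}\hat\lambda_k^2\Big)\le\frac{C\Sigma}{\lambda_*}.$$

This proves (3.5) and the theorem. ∎

### 3.3. Sharpness of the Full Decomposition Bound

The count in Corollary 3.2(a) is attained even with exact rank-one approximations, and even if only the vectors are compared. The proof is in Appendix B.

**Theorem 3.6.** *For each $p\ge3$ there is $c=c(p)>0$ with the following property. For every $n$ and all $0<\varepsilon\le t\le c$, there is a tensor of the form (1.2) with $r=n$, weights in $\{1,2\}$ and $\lambda_{\min}=1$, such that in every run of Algorithm 1 with $\rho=1$, at least*

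$$\big\lfloor c\,n\,\varepsilon^p/t\big\rfloor$$

*of the vectors $v_i$ lie at distance more than $t$ from all of $\pm\hat v_1,\dots,\pm\hat v_n$.*

Each such $v_i$ forces an error $e_j>t$ under every permutation. Take $\lambda_{\min}=1$ and $2\varepsilon\le t\le c$. The worst-case number of errors larger than $t$ is then of exact order $n\varepsilon^p/t$, as soon as this quantity exceeds $1/c$.

This also answers Open Question 1 of [9]. A dependence on the dimension is necessary if every component must be accurate. By Corollary 3.2, it is unnecessary if an arbitrarily small fixed fraction of exceptions is allowed, or if the error is measured in mean square.

**Remark.** The factor $1+\gamma$ cannot be replaced by a number below $1$, for any method. The input $\sum_iv_i^{\otimes p}$ is within $\varepsilon$ of both SOD tensors $(1\pm\varepsilon)\sum_iv_i^{\otimes p}$, where $\varepsilon<1$. Every output weight $\mu$ satisfies $(|\mu|-1-\varepsilon)^2+(|\mu|-1+\varepsilon)^2\ge2\varepsilon^2$. So the root mean square error is at least $\varepsilon$ for one of the two. By Corollary 3.2(b), SROA attains this value up to a factor $1+o(1)$ as $\varepsilon/\lambda_{\min}\to0$, uniformly in the dimension.

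## 4. Conclusion

Condition (1.1) marks the point at which SROA can first produce an error much larger than $\varepsilon$. Past that point the number of such errors grows only in proportion to $n(\varepsilon/\lambda_{\min})^{p-1}$, and the remaining components keep essentially optimal accuracy. The mean square error is $O(\varepsilon^2)$ at every noise level. These conclusions need no change to the deflation rule and no bound on the ratio of the weights.

We have not optimized the constant $C$, and we make no claim about the cost of computing admissible pairs. The lower bound uses weights of comparable size and a perturbation that tilts many components in the same direction. It would be interesting to find the exact error distribution for widely spread weights, and to decide whether exceptional components occur under independent Gaussian noise when $\varepsilon/\lambda_{\min}$ is a small constant. Another question is how far (A1) and (A2) can be relaxed to the approximate conditions delivered by methods that escape saddle points [5].

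## Appendix A. Proof of Lemma 3.5

We use the potential

$$\Phi=K\sum_{l\in U}\nu_l^2+\sum_{l\in[n]\setminus U}\nu_l^2\ \ge\ \|\mathcal N\|_F^2.$$

When an index leaves $U$, its coefficient drops from $K$ to $1$. This drop pays for the tensor that is added to $\mathcal N$ at that moment.

We bound the change $\Delta\Phi$ under each of the four updates. The symbols $U,\mathcal G,\mathcal N,\nu_l$ refer to the state before the update.

**Miss.** Lemma 3.3 applies to every $l\in[n]$. The coefficients in $\Phi$ lie in $[1,K]$, and $\|\mathcal Gx^{\otimes p-1}\|\le B\varepsilon$. Hence

$$\Delta\Phi\le-\tfrac14\mu^2+4KB^2\varepsilon^2.\tag{A.1}$$

**Heavy hit at $i$.** By (I2) and $\|x-v_i\|\le2\eta$,

$$\|\mathcal Gx^{\otimes p-1}\|\le\|\mathcal Gv_i^{\otimes p-1}\|+(p-1)\|\mathcal G\|\|x-v_i\|\le\varepsilon+2pB\eta\varepsilon\le2\varepsilon.$$

For $l\ne i$, the new slice is $(\mathcal N-\mu x^{\otimes p})[v_l]$, and Lemma 3.3 applies. Together these slices increase $\Phi$ by at most $16K\varepsilon^2\le K\nu_i^2/4$, since $\nu_i>8\varepsilon$.

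By (3.3), $e_j\le2\nu_i$. Moreover,

$$\|\lambda_iv_i^{\otimes p}-\mu x^{\otimes p}\|_F\le|\lambda_i-\mu|+p|\lambda_i|\|x-v_i\|\le(p+1)e_j.$$

The new slice along $v_i$ thus has norm at most $(2p+3)\nu_i$. Since $\theta\le1/(4p)$, we have $K\ge80p^2\ge2(2p+3)^2$. Therefore

$$\Delta\Phi\le\Big(\frac K4+(2p+3)^2-K\Big)\nu_i^2\le-\frac K4\nu_i^2\le-e_j^2.\tag{A.2}$$

**Light hit at $i$.** Let $\omega_l=K$ for $l\in U\setminus\{i\}$ and $\omega_l=1$ for all other $l\in[n]$. Define

$$W=\sum_l\omega_lv_lv_l^\top,\qquad\langle\mathcal A,\mathcal B\rangle_W=\sum_l\omega_l\langle\mathcal A[v_l],\mathcal B[v_l]\rangle.$$

The new potential is $\|\mathcal N-\mathcal Z\|_W^2$, and $\|\mathcal N\|_W^2=\Phi-(K-1)\nu_i^2$.

We have $\langle\mathcal N,y_1\otimes\dots\otimes y_p\rangle_W=\mathcal N(Wy_1,y_2,\dots,y_p)$, with $\|W\|\le K$ and $Wv_i=v_i$. Of the $p+1$ mutually orthogonal terms in $\mathcal Z$, all but the first contain a factor $v_i$. With $\delta=\|w\|$, this gives

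$$|\langle\mathcal N,\mathcal Z\rangle_W|\le K|\mu|\big(\|\mathcal N\|\delta^p+p\,\nu_i\delta^{p-1}\big),\qquad\|\mathcal Z\|_W^2\le K(p+1)\mu^2\delta^{2p-2}.$$

Although $\|\mathcal N\|_F$ may be very large, the operator norm of $\mathcal N$ is bounded in terms of the current step. By (I1), (A3), (3.2) and $B\varepsilon\le|\lambda_i|$,

$$\|\mathcal N\|\le\|\widehat{\mathcal T}_{j-1}\|+\max_{l\in U}|\lambda_l|+B\varepsilon\le5|\mu|/\rho.$$

Also $2Kp|\mu|\nu_i\delta^{p-1}\le\nu_i^2+K^2p^2\mu^2\delta^{2p-2}$, and $\delta^{2p-2}\le\delta^p$. Using $|\mu|\le2|\lambda_i|$ and $\delta\le14\varepsilon/|\lambda_i|$, we conclude that

$$\Delta\Phi\le-(K-2)\nu_i^2+C\mu^2\delta^p\le C\,\varepsilon^p/|\lambda_i|^{p-2}.\tag{A.3}$$

**Discarding $l$.** Only the slice along $v_l$ changes. Its new norm is at most $\nu_l+|\lambda_l|\le2\nu_l/\theta$. So

$$\Delta\Phi\le(4/\theta^2-K)\nu_l^2=-\nu_l^2/\theta^2\le-\lambda_l^2.\tag{A.4}$$

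**Summation.** Let $r_0=r-|U_0|$. Each index in $[r]\setminus U_0$ contributes at least $\varepsilon^2L^{2-p}$ to $\Sigma$, so $r_0\varepsilon^2\le C\Sigma$. The initial potential is at most $r_0L^2\varepsilon^2\le C\Sigma$. The right sides of (A.3) also sum to at most $C\Sigma$.

A discarded index is never hit, so it equals $\pi(j)$ for exactly one miss $j$. Adding (A.1)–(A.4) over the run gives

$$\|\mathcal N_{\rm end}\|_F^2+\sum_{j\ \rm heavy}e_j^2+\sum_{j\ \rm miss}q_j\le C\Sigma,\tag{A.5}$$

where

$$q_j=\tfrac14\hat\lambda_j^2+\mathbf 1\{\pi(j)\text{ is discarded}\}\,\lambda_{\pi(j)}^2-4KB^2\varepsilon^2.$$

Fix a miss $j$ and let $l=\pi(j)$. By the choice of $L$, we have $4KB^2\varepsilon^2=\rho^2(L\varepsilon)^2/64$.

If $l\in U_0$, then either $l$ is discarded or it stays in $U$ throughout the run. In the second case, (3.2) gives $\hat\lambda_j^2/8\ge\rho^2\lambda_l^2/32$. In both cases,

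$$q_j\ge\frac{\hat\lambda_j^2}8+\frac{\rho^2\lambda_l^2}{32}-\frac{\rho^2(L\varepsilon)^2}{64}\ge\frac{\hat\lambda_j^2}8+\frac{\rho^2\lambda_l^2}{64}.$$

If $l\notin U_0$, then $|\lambda_l|<L\varepsilon$, and

$$q_j\ge\frac{\hat\lambda_j^2}8+\frac{\rho^2\lambda_l^2}{64}-8KB^2\varepsilon^2.$$

There are $r_0$ misses of this last kind, and $r_0\varepsilon^2\le C\Sigma$. Substituting into (A.5) proves the lemma. ∎

## Appendix B. Proof of Theorem 3.6

We use the decomposition of Section 3.1 with $\rho=\gamma=1$, so all constants depend only on $p$. We first build a block that contains one inaccurate vector, and then take a direct sum of such blocks.

**One block.** Let $v_1,\dots,v_m,b_1,b_2$ be an orthonormal basis of $\mathbb R^{m+2}$. Put $u=b_1+b_2$, $\sigma=\varepsilon/(2p)$ and $y_i=\langle y,v_i\rangle$. Define symmetric tensors by

$$\mathcal T=2\sum_{i=1}^mv_i^{\otimes p}+b_1^{\otimes p}+b_2^{\otimes p},\qquad\mathcal Ey^{\otimes p}=p\sigma\langle u,y\rangle\sum_{i=1}^my_i^{p-1}.$$

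Then $\|\mathcal E\|\le\sqrt2\,p\sigma\le\varepsilon$, and differentiation gives

$$\mathcal Ey^{\otimes p-1}=\sigma\Big(\sum_{i=1}^my_i^{p-1}\Big)u+(p-1)\sigma\langle u,y\rangle\sum_{i=1}^my_i^{p-2}v_i.\tag{B.1}$$

Let $\tau=m\varepsilon^p$, and assume that $\varepsilon\le\tau\le\tau_0$ for a sufficiently small $\tau_0=\tau_0(p)\le1$. Consider any run of $m+2$ steps on $\mathcal T+\mathcal E$.

*Step 1: every step is a hit.* For small $\tau_0$, the set $U_0$ contains all indices, and $\Sigma\le3\tau$. A miss would contribute at least $1$ to the left side of Lemma 3.5, so there are no misses. In particular $U$ is empty at the end. By (2.2), (I1), (I2) and Lemma 3.5,

$$\|\widehat{\mathcal T}_j\|=|\hat\lambda_{j+1}|>\tfrac12\quad(0\le j<m+2),\qquad\|\widehat{\mathcal T}_{m+2}\|\le B\varepsilon+C\sqrt\tau<\tfrac12.\tag{B.2}$$

While an index of weight $2$ remains in $U$, (2.1) gives $|\hat\lambda_j|\ge2(1-\eta)>1+2\eta$. By (2.2), such a step cannot hit an index of weight $1$. After renumbering, step $j$ therefore hits $v_j$ for each $j\le m$, and $1\le\hat\lambda_j\le3$.

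*Step 2: the first $m$ outputs are accurate.* We claim that $x_{kl}=\langle\hat v_k,v_l\rangle$ vanishes for $k<l\le m$. Assume this for all steps before $k$. By (B.1), the $v_l$-coordinate of (A1) at step $k$ is

$$\hat\lambda_kx_{kl}=2x_{kl}^{p-1}+(p-1)\sigma\langle u,\hat v_k\rangle x_{kl}^{p-2}.$$

Since $|x_{kl}|\le2\eta$, the right side is at most $(4\eta+\varepsilon)|x_{kl}|$ in absolute value. As $4\eta+\varepsilon<1\le\hat\lambda_k$, we get $x_{kl}=0$.

By (3.4), it follows that $\beta_j=0$ for $j\le m$. Then (3.3) gives $\|\hat v_j-v_j\|\le\varepsilon$.

*Step 3: these outputs all tilt toward $b_1$ and $b_2$.* For $k<j\le m$, Step 2 gives

$$\langle\hat v_k,\hat v_j\rangle=\langle\hat v_k,\hat v_j-v_j\rangle=\langle v_k,\hat v_j-v_j\rangle+\langle\hat v_k-v_k,\hat v_j-v_j\rangle.$$

By Bessel's inequality and $p-1\ge2$,

$$\sum_{k<j}|\langle\hat v_k,\hat v_j\rangle|^{p-1}\le2^{p-2}\big(\varepsilon^{p-1}+m\varepsilon^{2p-2}\big)=2^{p-2}\big(\varepsilon^{p-1}+\tau\varepsilon^{p-2}\big)\le2^{p-1}\varepsilon.$$

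Let $b\in\{b_1,b_2\}$. We have $|\langle\hat v_k,b\rangle|\le\varepsilon$ for $k\le m$, and $\sum_{i\le m}x_{ji}^{p-1}=1+O(\varepsilon)$. The $b$-coordinate of (A1) at step $j\le m$ is therefore

$$\hat\lambda_j\langle\hat v_j,b\rangle=\langle\hat v_j,b\rangle^{p-1}+\sigma\sum_{i=1}^mx_{ji}^{p-1}-\sum_{k<j}\hat\lambda_k\langle\hat v_k,\hat v_j\rangle^{p-1}\langle\hat v_k,b\rangle=\sigma+O(\varepsilon^2).$$

For small $\tau_0$ this yields $\langle\hat v_j,b\rangle\ge\sigma/6$.

*Step 4: the next output is inaccurate.* By symmetry, suppose that step $m+1$ hits $b_1$, and put $d=\|\hat v_{m+1}-b_1\|$. By (B.1), $\mathcal Eb_1^{\otimes p-1}=0$. Step 3 then gives

$$-\langle\widehat{\mathcal T}_mb_1^{\otimes p-1},b_2\rangle=\sum_{j=1}^m\hat\lambda_j\langle\hat v_j,b_1\rangle^{p-1}\langle\hat v_j,b_2\rangle\ge m\Big(\frac\sigma6\Big)^p=\frac\tau{(12p)^p}.$$

By (2.3), the left side is at most $|\hat\lambda_{m+1}||\langle\hat v_{m+1},b_2\rangle|+d\le3d$. Thus $d\ge c_1\tau$, where $c_1=(12p)^{-p}/3$.

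The vector $-\hat v_{m+1}$ is at distance more than $1$ from $b_1$. So is $\pm\hat v_j$ for $j\ne m+1$, because $\hat v_j$ is within $2\eta$ of a basis vector orthogonal to $b_1$. Hence $b_1$ is at distance at least $c_1\tau$ from every $\pm\hat v_j$.

**Many blocks.** Put $c=c_1\tau_0/5$. Given $0<\varepsilon\le t\le c$, take $m=\lceil2t/(c_1\varepsilon^p)\rceil$. Then

$$\varepsilon\le\frac{2t}{c_1}\le\tau\le\frac{3t}{c_1}\le\tau_0,\qquad m+2\le\frac{5t}{c_1\varepsilon^p}.$$

Place $q=\lfloor n/(m+2)\rfloor\ge\lfloor cn\varepsilon^p/t\rfloor$ copies of the block on mutually orthogonal subspaces of $\mathbb R^n$. Fill the remaining dimensions with noiseless one-dimensional blocks of weight $1$.

Let $\mathcal R=\bigoplus_h\mathcal R^{(h)}$ be any such direct sum of symmetric tensors, and let $y=\sum_hy^{(h)}$ be a unit vector. Then

$$|\mathcal Ry^{\otimes p}|\le\sum_h\|\mathcal R^{(h)}\|\,\|y^{(h)}\|^p\le\max_h\|\mathcal R^{(h)}\|.$$

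In particular, the total perturbation has norm at most $\varepsilon$. If $\mathcal R\ne0$, then since $p>2$, equality requires $y$ to lie in a single block of largest norm. So every run of Algorithm 1 with $\rho=1$ interleaves runs on the individual blocks, always choosing a block whose residual has largest norm.

By (B.2), a block has residual norm above $1/2$ until it has received as many steps as its dimension, and below $1/2$ at that point. The same is true of the one-dimensional blocks. In $n$ steps, each block therefore receives exactly as many steps as its dimension.

By Step 4, each of the $q$ large blocks contains a component at distance at least $c_1\tau\ge2t$ from all outputs in that block and their negatives. Outputs in other blocks are orthogonal to it. This gives the required $q$ vectors. ∎
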